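# Testing the identification of causal effects when the treatment is chosen

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under causal faithfulness, independence of a suspected instrument and the outcome given the treatment certifies that the instrument is valid and the treatment unconfounded. Faithfulness is usually defended on the ground that its exceptions have measure zero. This paper shows that the defense fails when the treatment is assigned by someone who first gathers information optimally. Under rational inattention or Wald's sequential sampling, the independence holds exactly on an open set of confounded economies. These economies reproduce every positive distribution of every causal graph with pretreatment covariates, together with any average effect inside Manski's bounds. No procedure that is valid for almost all of them can therefore improve on those bounds. For a binary treatment, we determine exactly which information technologies mislead the test on an open set, without assuming smooth or convex costs. We also show that the violation is exponentially small when weak signals arrive in discrete time, and that an instrument which shifts the price of the treatment restores the test.

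## 1 Introduction

Evaluations based on observational data usually assume that the treatment is as good as random given the covariates. Huber and Kueck (2022), henceforth HK, argue that this assumption can be checked. Let $Z$ be a pretreatment variable that predicts the treatment $D$. If $Z$ is independent of the outcome $Y$ given $D$ and the covariates, they conclude that (A) $Z$ is a valid instrument and (B) $D$ is unconfounded. Neither statement has to be assumed in advance.

The conclusion rests on faithfulness, which excludes exact cancellations between causal paths. Such cancellations have measure zero among the conditional probability tables of a graph (Meek, 1995; Spirtes, Glymour and Scheines, 2000), and they are also atypical in nonparametric models (Boeken, Forré and Mooij, 2024). Yet the table of a chosen treatment is no free parameter. It solves a decision problem, and it adjusts when the rest of the model changes.

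Consider a physician who examines a patient until she is sure enough that a disease is present or absent, and treats in the first case. A risk factor $Z$ changes her initial belief, and hence how often she treats. It does not change how sure she is when she stops. The disease is therefore equally frequent among treated patients with and without the risk factor, and likewise among the untreated. The test passes although (A) and (B) are both false, and it keeps passing when risks, payoffs and costs are perturbed.

This paper establishes how far the problem reaches. The first main result is that such economies can imitate any causal graph with pretreatment covariates, whatever instruments, hidden variables or equality constraints it contains. A confidence set that is valid for almost every economy must then be asymptotically as long as the no-assumptions interval of Manski (1990), up to its confidence level.

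The second main result is a classification. For a binary treatment, the test is misled on an open set if and only if the decision maker's uncertainty concerns a single factor and her information cost is locally separable in her final beliefs. Consider two types, and costs that can be accounted for type by type. Then Wald's cost is the only one that misleads the test without revealing a type conclusively.

The paper is related to three strands of the literature. The first tests or searches for identification. De Luna and Johansson (2014) assume a valid instrument. Entner, Hoyer and Spirtes (2013), HK, Apfel et al. (2024) and Huber, Kloiber and Lafférs (2024) rely on faithfulness instead, and Bhattacharya and Nabi (2022) extend it to Verma constraints. Breunig (2026) derives unconfoundedness or bounds from an information restriction on selection. Robins et al. (2003) and Uhler et al. (2013) show that methods based on faithfulness lack uniform guarantees. Their results leave consistency at almost every parameter value intact, and it is this guarantee that fails here.

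The second strand observes that feedback and control can produce lasting violations of faithfulness (Hoover, 2001; Andersen, 2013; Kennaway, 2015). The leading examples hide an existing effect, whereas ours certifies a spurious one. Related invariances arise for optimal forecasts (Hyslop and Imbens, 2001) and for equilibrium hit rates of police searches (Knowles, Persico and Todd, 2001).

The third strand is the theory of costly information (Wald, 1947; Sims, 2003; Matějka and McKay, 2015). That optimal posteriors can be locally independent of the prior is due to Caplin and Dean (2013), and rests on the geometry used by Kamenica and Gentzkow (2011). Caplin, Dean and Leahy (2022) and Denti (2022) characterize separable costs from behavior across decision problems. The former use the invariance to single out uniformly separable costs among posterior separable ones. Our classification presupposes no separability and uses only a neighborhood of one decision problem. Morris and Strack (2019), Bloedel and Zhong (2020) and Denti, Marinacci and Rustichini (2022) relate separable costs to sequential and one-shot experiments, and Theorem 4 is a local counterpart of their findings.

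Section 2 introduces the model and proves the imitation result. Section 3 turns to mean independence and classifies the technologies. Section 4 derives the consequences for testing and gives a remedy. Section 5 contains a numerical illustration, and Section 6 concludes. All proofs are in Appendix A.

## 2 Assumptions and testable implication

The treatment takes values in $\{0,\dots,K-1\}$ with $K\ge2$, and $Y(d)$ is the potential outcome. The suspected instrument $Z$ takes finitely many values, at least two. Each subject has a type $U$ in a finite set $\mathcal U$, which the researcher never observes. Except in Theorems 1 and 5, we hold the covariates fixed and omit them from the notation. The implication tested by HK is

$$Y\perp\!\!\!\perp Z\mid D. \tag{2.1}$$

Their conclusions are (A) $Y(d)\perp\!\!\!\perp Z$ and (B) $Y(d)\perp\!\!\!\perp D$.

**Assumption 1 (Causal structure).** *$Z$ and $U$ are determined before $D$, and $D$ before $Y$. Moreover, $Y(d)\perp\!\!\!\perp(D,Z)\mid U$ for all $d$, and $\mu_z=\Pr(U=\cdot\mid Z=z)$ has full support.*

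This is the causal order of HK. The type is a confounder, and $Z$ is in general invalid because it predicts the type. This can happen even if $Z$ is randomized, namely when $Z$ affects $U$.

**Assumption 2 (Optimal choice).** *A decision maker sees $Z=z$ and holds the belief $\mu=\mu_z$. She selects a rule $\pi(d\mid u)$ that attains*

$$V(\mu,a)=\max_\pi\Big\{\sum_{u,d}\mu(u)\pi(d\mid u)a_d(u)-C(\mu,\pi)\Big\}. \tag{2.2}$$

*The function $C$ takes values in $(-\infty,\infty]$ and is lower semicontinuous. For each $\mu$ it is finite for some $\pi$.*

Here $a_d(u)$ is her payoff from giving treatment $d$ to type $u$. We call $C$ the *technology*. It is the cost of learning enough to implement $\pi$. A Roy model with a fixed signal is the case where $C$ is zero for rules based on that signal and infinite otherwise. Until Section 4.3, $Z$ does not enter the payoffs. This restriction is a missing arrow, of the same kind as those behind (A) and (B).

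A rule induces treatment shares $q_d=\sum_u\mu(u)\pi(d\mid u)$ and posteriors $\gamma_d(u)=\mu(u)\pi(d\mid u)/q_d$. Some of our results use the following standard class of technologies.

**Assumption 3 (Separable cost).** *$C(\mu,\pi)=\sum_dq_d\,c(\gamma_d)-c(\mu)$. The function $c$ is convex on the simplex. In the interior it is twice continuously differentiable with positive definite Hessian.*

Rational inattention corresponds to $c(\gamma)=\kappa\sum_u\gamma(u)\log\gamma(u)$ with $\kappa>0$. With two types, identify a belief with the probability $m$ of type 1. Watching a Brownian signal at a constant cost per unit of time then corresponds to $c(m)=\kappa(2m-1)\operatorname{logit}m$ (Morris and Strack, 2019).

Let the vector $\ell(\gamma)$ represent the tangent plane of $c$ at $\gamma$, so that $\langle\ell(\gamma),\gamma'\rangle=c(\gamma)+Dc(\gamma)[\gamma'-\gamma]$. The first statement of the next lemma is the known invariance of posteriors.

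**Lemma 1.** *Let Assumptions 2 and 3 hold with $|\mathcal U|=K$. Take linearly independent interior beliefs $\gamma_0,\dots,\gamma_{K-1}$ and $v\in\mathbb R^K$, and put $a_d=\ell(\gamma_d)+v$. For every prior $\mu=\sum_dq_d\gamma_d$ with all $q_d>0$, the unique optimal rule has shares $q_d$ and posteriors $\gamma_d$. The map $(\gamma,v)\mapsto a$ is a local $C^1$ diffeomorphism.*

One might hope that further covariates, further instruments or a better test would expose the confounding. To cover all such attempts, let $G$ be any directed acyclic graph on finitely many finite-valued variables, observed or hidden. We require that $D$ and $Y$ are observed, that $Y$ is the only child of $D$, and that $Y$ has no children and at least two values. Write $W$ for the other variables, $W_D$ for the parents of $D$, and $W_Y$ for the parents of $Y$ in $W$. Let $\Theta$ be the set of strictly positive conditional probability tables of $G$, and $P_\theta$ the joint law.

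The *economy associated with $G$* has one more hidden variable, a $K$-valued type $U$ with parents $W_D$ and an arrow into $Y$. The treatment is chosen as in Assumption 2 by a decision maker who sees $W_D$. The primitives $\xi$ are the payoffs and the tables of all variables other than $D$. Let $\tau(\xi)=E[Y(1)-Y(0)]$.

Finally, let $\underline y$ and $\overline y$ be the extreme values of $Y$. Manski's open interval $B(\theta)$ consists of the numbers

$$E_\theta[Y1\{D=1\}]-E_\theta[Y1\{D=0\}]+y_1P_\theta(D\ne1)-y_0P_\theta(D\ne0),\qquad y_0,y_1\in(\underline y,\overline y).$$

**Theorem 1.** *For every such graph $G$ and every technology satisfying Assumption 3, there are an open set $\Xi$ of primitives and a $C^1$ map $\theta:\Xi\to\Theta$ with the following properties.*

*(a) In economy $\xi$, the variables of $G$ have the law $P_{\theta(\xi)}$. All conditional probabilities in the economy are strictly positive.*

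*(b) The map $\xi\mapsto(\theta(\xi),\tau(\xi))$ has a surjective derivative everywhere. Its image is $\{(\theta,t):\theta\in\Theta,\ t\in B(\theta)\}$.*

Take for $G$ the graph $Z\to D\to Y$. Every economy in $\Xi$ then satisfies (2.1) and common support. By (b), almost every one has a relevant instrument and an average effect that differs from the observed contrast. No variable is a deterministic function of the others. The association of $Z$ with $U$ is offset exactly by the collider bias from conditioning on $D$, and optimization maintains the offset. The same fact makes the matrix $\Pr(U=u\mid D=d,Z=z)$ have rank one for each $d$. Thus $Z$ also fails the rank condition for use as a proxy in Miao, Geng and Tchetgen Tchetgen (2018).

Theorem 1 uses as many types as treatments. This restriction disappears when $Z$ is a finding of the investigation itself, such as the result of a first examination. Let $I$ denote mutual information.

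**Theorem 2.** *Let $\mathcal U$ be any finite set with a prior of full support, and suppose that no treatment is best for all types. The decision maker learns in two rounds. She chooses the law of a $K$-valued finding $Z$ given $U$, and of $D$ given $(U,Z)$, to maximize*

$$E[a_D(U)]-\kappa I(U;Z)^2-\kappa I(U;D\mid Z)^2,\qquad\kappa>0.$$

*At every optimum, $U$, $Z$ and $D$ are pairwise dependent and $U\perp\!\!\!\perp Z\mid D$. Hence (2.1) holds whenever $Y(d)\perp\!\!\!\perp(D,Z)\mid U$ for all $d$.*

The reason is the familiar one that information which does not affect the action is wasted (Matějka and McKay, 2015). A search among pretreatment variables for a relevant one that satisfies (2.1) would accept such a finding as an instrument.

## 3 Conditional mean independence

The tests that HK implement concern the weaker implication

$$E[Y\mid D,Z]=E[Y\mid D]. \tag{3.1}$$

We return to Assumptions 1 and 2, drop Assumption 3, and ask for which technologies (3.1) is misleading. For $u\in\mathbb R^r$ write $\bar u=(1,u)$.

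**Assumption 4 (Factor structure).** *$\mathcal U\subset\mathbb R^r$ with $r\ge1$, and $\mathcal U$ lies in no affine hyperplane. Payoffs and mean outcomes are $a_d(u)=\langle a_d,\bar u\rangle$ and $E[Y(d)\mid U=u]=\langle b_d,\bar u\rangle$.*

The assumption is no restriction if the types are coded as vertices of a simplex, with $r=|\mathcal U|-1$. It also covers many types ordered along a single index. The law of $Z$ is held fixed, and the primitives are $((\mu_z)_z,a,b)$.

A rule induces posterior means $m_d=E[U\mid D=d]$ and vectors $s_d=q_d\bar m_d$. Call $(\mu,a)$ *regular* if all optimal rules induce the same $s=(s_d)_d$ and all $q_d$ are positive. Call an economy *deceptive* if

1. every pair $(\mu_z,a)$ is regular and $D$ depends on $Z$;
2. (3.1) holds;
3. $E[Y\mid D=d]\ne E[Y(d)]$ for some $d$.

A technology is *locally separable* if, on some nonempty open set of regular pairs $(\mu,a)$,

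$$V(\mu,a)=H(\mu)+\max\Big\{\sum_dq_d\big[\langle a_d,\bar m_d\rangle-c_d(m_d)\big]:\ \sum_dq_dm_d=E_\mu U\Big\}. \tag{3.2}$$

The maximum is over probability vectors $q$ and points $m_d$ in the convex hull of $\mathcal U$. The functions $c_d$ are convex and lower semicontinuous, and $H$ is arbitrary. In words, the decision maker behaves as if she paid for the estimate she ends up with, and the cost of her starting point were sunk.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold.*

*(a) Suppose $r\ge K$. For every technology and every $a$, the deceptive values of $((\mu_z)_z,b)$ have Lebesgue measure zero.*

*(b) Suppose $r=K-1$. The deceptive economies contain a nonempty open set if and only if the technology is locally separable.*

*(c) Suppose $r=K-1$ and the technology is not locally separable. If $C$ is definable in the real field with exponentiation, then the deceptive economies have measure zero.*

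Part (c) covers every cost given by a finite formula in arithmetic operations, inequalities, exponentials and logarithms. For a binary treatment, (a) and (b) exhaust all values of $r$. The case $r<K-1$, which needs at least three treatments, is not classified here.

A single factor may have many levels. Let $K=2$, $r=1$ and $C=\kappa\operatorname{Var}(E[U\mid D])$, and let the gain from treatment be $\beta(u-u^*)$. The program (3.2) is solved by $m_0=u^*-\beta/(4\kappa)$ and $m_1=u^*+\beta/(4\kappa)$ whenever $E_\mu U$ lies between these values. For small $\beta/\kappa>0$, the solution is implemented by

$$\pi(1\mid u)=q_1+q_0q_1(m_1-m_0)\,\frac{u-E_\mu U}{\operatorname{Var}_\mu U}.$$

This technology therefore misleads the mean test for any number of types.

A physical procedure has an expected cost for each type, and beliefs only weight these costs. The next result treats technologies of this form. Write $\pi_u=\pi(\cdot\mid u)$, and let KL denote the Kullback–Leibler divergence.

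**Theorem 4.** *Let Assumptions 1, 2 and 4 hold with $K=2$, $\mathcal U=\{0,1\}$ and $C(\mu,\pi)=\mu(0)k_0(\pi)+\mu(1)k_1(\pi)$. Suppose there is a nonempty open set of deceptive economies in which $0<\pi(d\mid u)<1$. Then, on a nonempty open set of rules,*

$$k_u(\pi)=\beta_u\,\mathrm{KL}(\pi_u\,\|\,\pi_{1-u})+\sum_d\phi_{du}\,\pi(d\mid u),\qquad u=0,1, \tag{3.3}$$

*for constants $\phi_{du}$ and $(\beta_0,\beta_1)\ne(0,0)$. If $k_0=k_1$, no such open set of economies exists.*

The first term of (3.3) is Wald's formula for the expected duration of a sequential test. The second is a fee that can be absorbed in the payoffs. The case $k_0=k_1$ includes every Roy model with a fixed signal and every fixed price list for experiments. Within this class, the reliability of the test depends on whether the decision maker can go on learning until she is convinced.

## 4 Testing identification

### 4.1 Testing based on the observed distribution alone

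Methods that rely on faithfulness promise a correct answer for almost all parameters of each causal structure. We now ask for the same promise in the economies of Theorem 1. The data are $n$ independent draws of the observed variables of $G$.

**Theorem 5.** *Let $G$ and $\Xi$ be as in Theorem 1.*

*(a) Let $J_n$ be Borel confidence sets with $\liminf_n\Pr_\xi(\tau(\xi)\in J_n)\ge1-\alpha$ for almost every $\xi\in\Xi$. Then, for almost every $\theta\in\Theta$,*

$$\liminf_nP_\theta(t\in J_n)\ge1-\alpha\quad\text{for almost every }t\in B(\theta),$$

*and the lengths satisfy $\liminf_nE_\theta|J_n|\ge(1-\alpha)|B(\theta)|$.*

*(b) Take any prior over causal models whose restriction to $\Xi$ has a positive density. For almost every $\theta$, the following holds $P_\theta$-almost surely. For every open interval that meets $B(\theta)$, the posterior probability that $\tau$ lies in it stays bounded away from zero.*

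The conclusion applies even when the data come from a faithful, unconfounded model with many strong and valid instruments. It assumes no uniformity, and it holds even if the technology is known.

### 4.2 Testing when signals arrive in discrete time

With discrete signals, beliefs overshoot the stopping thresholds and (2.1) need not hold exactly. The next result shows that this is of little help.

Let there be two types and two treatments. The decision maker observes signals that are i.i.d. given the type and do not otherwise depend on $Z$. Their log likelihood ratios are $\sigma\eta_1,\sigma\eta_2,\dots$. She stops when her log odds leave $(\underline h,\overline h)$, and treats if they leave at the top. With a constant cost per signal, the optimal policy has this form, and its thresholds do not depend on the prior (Arrow, Blackwell and Girshick, 1949).

**Assumption 5 (Signals).** *Under either type, $\eta$ has a density that is at least $1/M$ on $[-1,1]$. For both signs and all $t\ge0$, $E[e^{\pm\eta-t}\mid\pm\eta\ge t]\le M$ whenever the conditioning event has positive probability.*

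Gaussian signals have $\eta\sim N(\pm\sigma/2,1)$. They satisfy the assumption with one constant $M$ for all $\sigma\le1$.

**Theorem 6.** *Let Assumptions 1 and 5 hold, and let all prior log odds lie in $[\underline h+\delta,\overline h-\delta]$ with $\delta>0$. The law of $(Z,D,Y)$ is within total variation distance $\kappa_1e^{-\kappa_2\delta/\sigma}$ of a law satisfying (2.1). The constants $\kappa_1,\kappa_2>0$ depend only on $M$. Every level-$\alpha$ test of (2.1) therefore rejects with probability at most*

$$\alpha+n\kappa_1e^{-\kappa_2\delta/\sigma}.$$

The confounding does not vanish with $\sigma$. The log odds of type 1 are at least $\overline h$ among the treated and at most $\underline h$ among the untreated.

Unobserved differences between decision makers also disturb exact invariance. Suppose that the posteriors $(m_0,m_1)$ of Lemma 1 vary across decision makers, independently of $(Z,U)$, and always enclose the priors. Then

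$$\Pr(U=1\mid D=1,Z=z)=E[m_1]+\frac{\operatorname{Cov}(m_1,q_1(z))}{E[q_1(z)]},\qquad q_1(z)=\frac{\mu_z(1)-m_0}{m_1-m_0}.$$

The dependence on $z$ is of second order in the dispersion of the thresholds.

### 4.3 Testing based on prices

By Theorem 5, a remedy requires knowledge from outside the data. It is enough to know that the instrument changes incentives. Let $K=2$, and subtract a price from the payoff of treatment 1. Say that *demand slopes downward* if, for given $\mu$ and $a$, no share $q_1\in(0,1)$ is optimal at two different prices.

**Theorem 7.** *(a) Let Assumptions 1, 2 and 4 hold, with price $p_z$ when $Z=z$, and let demand slope downward. Fix any $(\mu_z)_z$ and $a$. For almost all $((p_z)_z,b)$, if the choice problems are regular and (3.1) holds, then $E[Y(d)\mid D,Z]=E[Y(d)]$ for both $d$.*

*(b) Let Assumptions 1 to 3 hold at each of two prices $p\ne p'$, with two types and a binary $Z$ that shifts only beliefs. Let the price be randomized and affect the outcome only through $D$. Suppose that $\mu_0\ne\mu_1$ and that both beliefs lie strictly between the posteriors of Lemma 1 at both prices. Put*

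$$y_d(p)=E[Y\mid D=d,p],\qquad t_d(p)=\frac{d-\Pr(D=1\mid p)}{\Pr(D=1\mid Z=1,p)-\Pr(D=1\mid Z=0,p)}.$$

*Then $t_d(p)\neq t_d(p')$ and*

$$E[Y(d)]=\frac{t_d(p')\,y_d(p)-t_d(p)\,y_d(p')}{t_d(p')-t_d(p)}. \tag{4.1}$$

Part (a) recovers the mean version of HK's conclusion without assuming that the instrument is valid. Their condition that $Z$ predicts $D$ is replaced by the condition that $Z$ moves its price. In part (b), the invariance that misleads the test identifies the average effect in the whole population, although the cost function is unknown.

## 5 Numerical illustration

A rationally inattentive physician with $\kappa=1$ gains $\log4$ from treating a sick patient ($U=1$) and loses $\log4$ from treating a healthy one. Half of the patients have a risk factor, which raises the probability of disease from $0.35$ to $0.65$. A complication occurs with probability $0.1+0.5U$ regardless of treatment, so the effect on this outcome is zero. Lemma 1 gives the following exact values.

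| Price | $(m_0,m_1)$ | Share treated, $Z=0$ | Share treated, $Z=1$ | Mean of $Y$, untreated, either $Z$ | Mean of $Y$, treated, either $Z$ |
|---|---|---|---|---|---|
| $0$ | $(1/5,\,4/5)$ | $0.25$ | $0.75$ | $1/5$ | $1/2$ |
| $\log(3/2)$ | $(1/3,\,8/9)$ | $0.03$ | $0.57$ | $4/15$ | $49/90$ |

At price zero the first stage is $0.5$ and (2.1) holds. The difference in means and the instrumental variable ratio both equal $0.3$. Manski's interval is $(-0.35,0.65)$, and every point in it is the true effect in some economy with the same data.

With both prices, $t_1$ takes the values $1$ and $35/27$, and $t_0$ takes the values $-1$ and $-5/9$. Formula (4.1) returns the true values $E[Y(1)]=E[Y(0)]=0.35$.

## 6 Conclusion

Optimal information acquisition can make the treatment a sufficient statistic for what the decision maker knows about the confounder. The independence that is meant to certify identification then holds for a behavioral reason, and no analysis of the observed distribution can tell the two explanations apart. For binary treatments we characterized the technologies under which this happens on an open set.

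A passed test is thus most informative when the instrument is known to shift incentives. It is weak evidence when the instrument is a risk factor or a finding that was available to the person who assigned the treatment.

## Appendix A: Proofs of results

### A.1 Proof of Lemma 1

A rule with shares $q'_d$ and posteriors $\gamma'_d$ has objective value

$$\langle v,\mu\rangle+c(\mu)-\sum_dq'_d\big[c(\gamma'_d)-\langle\ell(\gamma_d),\gamma'_d\rangle\big].$$

Each bracket is nonnegative and vanishes only at $\gamma'_d=\gamma_d$. The rule $\pi(d\mid u)=q_d\gamma_d(u)/\mu(u)$ makes all brackets vanish, so it is optimal. Any optimal rule has $\gamma'_d=\gamma_d$ whenever $q'_d>0$. Linear independence then gives $q'=q$.

Both $(\gamma,v)$ and $a$ have $K^2$ free coordinates, so it remains to show that the derivative is injective. We have $\langle D\ell(\gamma)[h],\gamma'\rangle=D^2c(\gamma)[h,\gamma'-\gamma]$. Suppose that $D\ell(\gamma_d)[h_d]+\dot v=0$ for all $d$. Pairing with $\gamma_d$ gives $\langle\dot v,\gamma_d\rangle=0$ for all $d$, so $\dot v=0$. Positive definiteness then gives $h_d=0$. ∎

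### A.2 Proof of Theorem 1

Write $q(d\mid w_D)$ and $R(y\mid w_Y,d,d)$ for the treatment and outcome tables in $\theta$. Add arbitrary positive probability tables $R(y\mid w_Y,d,d')$ for $d'\ne d$, denoted jointly by $R^\circ$. Add also $(\gamma,v)$ as in Lemma 1. Define the payoffs, the table $\mu$ of $U$ and the table $g$ of $Y$ by

$$a_d=\ell(\gamma_d)+v,\qquad\mu(u\mid w_D)=\sum_dq(d\mid w_D)\gamma_d(u),$$

$$\sum_u\gamma_{d'}(u)\,g(y\mid w_Y,d,u)=R(y\mid w_Y,d,d').$$

The tables of $W$ are those in $\theta$.

The last system has a unique solution $g$, which sums to one over $y$. Let $O$ be the open set of $(\theta,R^\circ,\gamma,v)$ for which $g$ is strictly positive. As the matrix $(\gamma_d(u))$ tends to the identity, $g$ tends to $R$. Hence every $(\theta,R^\circ)$ occurs in $O$.

For fixed $\gamma$, the maps $q\mapsto\mu$ and $R\mapsto g$ are invertible and linear. Together with Lemma 1, this shows that the map from $O$ to the primitives is a local diffeomorphism. It is also injective, because the unique optimal rules determine $\gamma$ and $q$, and these determine $v$ and $R$. It is therefore a diffeomorphism onto an open set $\Xi$.

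By Lemma 1, the joint law of $(W,U,D,Y)$ in the economy is

$$P_\theta(w)\,q(d\mid w_D)\,\gamma_d(u)\,g(y\mid w_Y,d,u).$$

This law is strictly positive, and summing over $u$ gives $P_\theta$. This proves (a).

The same expression shows that $\Pr(U=u\mid W,D=d')=\gamma_{d'}(u)$. Consequently,

$$\Pr(Y(d)=y\mid W=w,D=d')=R(y\mid w_Y,d,d').$$

For fixed $\theta$, the effect $\tau$ is thus a nonconstant affine function of $R^\circ$. The means $E[Y(1)\mid D\ne1]$ and $E[Y(0)\mid D\ne0]$ range freely over $(\underline y,\overline y)$, so the range of $\tau$ is $B(\theta)$. This proves (b). ∎

### A.3 Proof of Theorem 2

An optimum exists by compactness. The chain rule gives

$$I(U;Z)+I(U;D\mid Z)=I(U;D)+I(U;Z\mid D).$$

The cost is therefore at least $\kappa I(U;D)^2/2$, with equality if and only if

$$I(U;Z\mid D)=0\quad\text{and}\quad I(U;Z)=I(U;D)/2. \tag{A.1}$$

Any law of $(U,D)$ can be extended to satisfy (A.1). Let $Z$ equal $D$ with some probability and be uniform otherwise, and choose that probability by continuity. The resulting joint law can be generated in the order $U,Z,D$. Thus every optimum satisfies (A.1).

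Now consider the rule that assigns the best treatment for the true type with probability $\varepsilon$, and the best uninformed treatment otherwise. Since no treatment is best for all types, its gain over uninformed choice is a positive multiple of $\varepsilon$. It has $I(U;D)\le\varepsilon\log|\mathcal U|$, so it costs $O(\varepsilon^2)$.

Every optimum therefore has $I(U;D)>0$. By (A.1) and the data processing inequality, $I(Z;D)\ge I(Z;U)>0$. ∎

### A.4 Proof of Theorem 3

The function $V(\mu,\cdot)$ is convex, and its subdifferential is the convex hull of the optimal vectors $s$. At a regular pair it is differentiable with gradient $s$. A convex function that is differentiable on an open set has a continuous gradient there (Rockafellar, 1970, Theorem 25.5). Since $V$ is upper semicontinuous, the sets considered below are Borel. Condition (3.1) says that $\langle b_d,\bar m_d(\mu_z,a)\rangle$ does not depend on $z$.

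**Part (a).** Fix $z\ne z'$. If $m_d(\mu_z,a)\ne m_d(\mu_{z'},a)$ for some $d$, then (3.1) confines $b_d$ to a hyperplane. Otherwise $E_{\mu_{z'}}U$ lies in the affine hull of the $K$ points $m_d(\mu_z,a)$. This is a proper affine subspace of $\mathbb R^r$ that does not depend on $\mu_{z'}$, so $\mu_{z'}$ lies in a null set. Fubini's theorem gives the claim.

**Part (b), sufficiency.** Let (3.2) hold near $(\mu^0,a^0)$. In terms of $s$, the objective of the program in (3.2) is a concave and positively homogeneous function $\Phi(s)$. In particular, it is superadditive. Every solution of the program is a subgradient of $V(\mu,\cdot)$. By regularity, the solution is unique and equals the decision maker's $s$.

Let $s=(q_d\bar m_d)_d$ be that solution and let $q'$ be any probability vector. We claim that $s'=(q'_d\bar m_d)_d$ solves the program with prior mean $\sum_dq'_dm_d$. Suppose that $s''$ were better. For small $\varepsilon>0$, the vector $s-\varepsilon s'+\varepsilon s''$ is feasible in the original program. Its value is at least

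$$\Phi(s-\varepsilon s')+\varepsilon\Phi(s'')=\Phi(s)+\varepsilon\big[\Phi(s'')-\Phi(s')\big]>\Phi(s),$$

which is a contradiction.

The claim and uniqueness imply that the $m_d$ are affinely independent. Since $K=r+1$, the mean $E_{\mu^0}U$ is interior to the simplex with vertices $m_d(\mu^0,a^0)$. By continuity in $a$, the mean $E_\mu U$ is interior to the simplex with vertices $m_d(\mu^0,a)$ for all $(\mu,a)$ near $(\mu^0,a^0)$. The claim gives $m_d(\mu,a)=m_d(\mu^0,a)$ for these pairs.

So (3.1) holds for every $b$ when all $\mu_z$ are near $\mu^0$ and $a$ is near $a^0$. Require in addition that the means $E_{\mu_z}U$ are not all equal and that $\langle b_0,\bar m_0-E\bar U\rangle\ne0$. These conditions are open. They can be met because $m_0$ is a vertex of the simplex and $EU$ is interior. The resulting economies are deceptive.

**Part (b), necessity.** The open set contains a product of open convex sets. Since (3.1) holds for an open set of $b$, the posterior means agree across $z$. Varying one belief and fixing the others, we obtain open convex sets $\mathcal M$ and $\mathcal A$ such that all pairs in $\mathcal M\times\mathcal A$ are regular and

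$$m_d(\mu,a)=m_d(a).$$

*Step 1: the form of the value.* The vectors $E_\mu\bar U=\sum_dq_d\bar m_d(a)$, $\mu\in\mathcal M$, span $\mathbb R^K$. Hence the $\bar m_d(a)$ form a basis. Let $e_d(a)$ be the dual basis, so that $q_d=\langle e_d(a),E_\mu\bar U\rangle$. The gradient $\nabla_{a_d}V=q_d\bar m_d$ is then linear in $E_\mu\bar U$. Integrating from a fixed $a^0\in\mathcal A$ gives

$$V(\mu,a)=H(\mu)+\langle v(a),E_\mu\bar U\rangle,\qquad Dv(a)[h]=\sum_de_d(a)\langle\bar m_d(a),h_d\rangle. \tag{A.2}$$

Here $H=V(\cdot,a^0)$, the map $v$ is $C^1$, and $v(a^0)=0$. By the formula for $Dv$, adding the same vector to every $a_d$ adds that vector to $v(a)$.

*Step 2: the zero set of $v$ is a product.* Split $a_d=(t_d,x_d)$ into intercept and slopes. The derivatives $\partial v/\partial t_d=e_d$ form a basis. By the implicit function theorem, the set $\{v=0\}$ is given near $a^0$ by equations $t_d=-\psi_d(x)$. The functions $\psi_d$ are $C^1$, and $x$ ranges over a product of open balls $X_d$.

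Differentiating $v=0$ gives

$$\sum_de_d\big(\langle m_d,\mathrm dx_d\rangle-\mathrm d\psi_d\big)=0.$$

Each coefficient must vanish. Hence $\psi_d$ depends on $x_d$ alone, and $m_d=\nabla\psi_d(x_d)$ on the zero set.

*Step 3: each $\psi_d$ is convex.* Take two points of the zero set that differ only in block $d$. The convex function $V(\mu,\cdot)$ equals $H(\mu)$ at both. The gradient inequality gives

$$0\ge q_d\big[\psi_d(x_d)-\psi_d(x'_d)+\langle\nabla\psi_d(x_d),x'_d-x_d\rangle\big].$$

Since $q_d>0$, the function $\psi_d$ lies above its tangent planes.

*Step 4: the representation.* Define

$$c_d(m)=\sup_{x\in X_d}\{\langle x,m\rangle-\psi_d(x)\}.$$

For $a$ near $a^0$, the point $\tilde a$ with $\tilde a_d=a_d-v(a)$ is near $a^0$ and lies in the zero set. So $\tilde a_d=(-\psi_d(x_d),x_d)$ for some $x_d\in X_d$. It follows that

$$\langle a_d,\bar m\rangle-c_d(m)\le\langle v(a),\bar m\rangle\quad\text{for all }m,$$

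with equality at $m=\nabla\psi_d(x_d)=m_d(\tilde a)$.

The maximum in (3.2) is therefore at most $\langle v(a),E_\mu\bar U\rangle$. The shares and means chosen at $(\mu,\tilde a)$ attain this bound. Comparison with (A.2) proves (3.2).

**Part (c).** The deceptive set is defined by a first-order formula in $C$. The real exponential field is o-minimal (Wilkie, 1996). In an o-minimal structure, a definable set with empty interior is a finite union of cells of lower dimension (van den Dries, 1998), and so has measure zero. Now apply (b). ∎

### A.5 Proof of Theorem 4

We use the objects from the necessity proof in A.4. Let $a(x)$ be the point of the zero set with slopes $x$, so that $V(\mu,a(x))=H(\mu)$. With two types, a prior and two distinct posteriors determine the rule. The function $H$ is convex, because it is now a maximum of affine functions of $\mu$.

*Step 1: each $\psi_d$ is strictly convex.* Suppose that $\psi_d$ has constant slope $m_d$ between $x_d\ne x'_d$. Let $x$ and $x'$ agree in the other coordinate. Choose $\mu\in\mathcal M$ at which $H$ is differentiable.

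The same rule $\pi$ is optimal at $(\mu,a(x))$ and $(\mu,a(x'))$. As functions of the prior $\mu'$, its two objective values are affine minorants of $H$ on $\mathcal M$ that touch $H$ at $\mu$. They must therefore coincide. Their difference is

$$(x'_d-x_d)\sum_u\mu'(u)\pi(d\mid u)(u-m_d).$$

This does not vanish identically, because $\pi(d\mid u)>0$ and $0<m_d<1$. We have a contradiction.

It follows that $\psi'_d$ maps $X_d$ homeomorphically onto an open interval, on which $c_d$ is $C^1$ and strictly convex. If $\mu\in\mathcal M$ and a rule has posteriors in these two intervals, then it is optimal for some $a(x)$. Hence, on an open product set of pairs $(\mu,\pi)$,

$$C(\mu,\pi)=\sum_dq_dc_d(m_d)-H(\mu). \tag{A.3}$$

*Step 2: a functional equation.* Put $t=\operatorname{logit}\mu(1)$ and $\lambda_d=\log[\pi(d\mid1)/\pi(d\mid0)]$, so that $\operatorname{logit}m_d=t+\lambda_d$. The pair $(\lambda_0,\lambda_1)$ is a local coordinate system for informative rules. Define the continuous functions

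$$w_{du}(y)=c_d(m)+(u-m)c'_d(m),\qquad y=\operatorname{logit}m.$$

Differentiating (A.3) gives

$$\frac{\partial C}{\partial\pi(1\mid u)}=\mu(u)\big[w_{1u}(t+\lambda_1)-w_{0u}(t+\lambda_0)\big].$$

For fixed $\pi$, the left side is linear in $(\mu(0),\mu(1))$. For $u=0$, the bracket is thus a linear combination of $1$ and $e^t$. Apply $L=\partial_t^2-\partial_t$ in the sense of distributions:

$$(Lw_{10})(t+\lambda_1)=(Lw_{00})(t+\lambda_0).$$

Since $\lambda_0$ and $\lambda_1$ vary separately, both sides equal one constant $\beta_0$ on smaller intervals. For $u=1$, use $\partial_t^2+\partial_t$ in the same way and call the constant $\beta_1$. Solving the differential equations gives

$$w_{d0}(y)=A_d+B_de^y-\beta_0y,\qquad w_{d1}(y)=A'_d+B'_de^{-y}+\beta_1y.$$

*Step 3: the cost.* We have $c_d=(1-m)w_{d0}+mw_{d1}$ and $(1-m)e^y=m$. Therefore

$$c_d(m)=[\beta_1m-\beta_0(1-m)]\operatorname{logit}m+\text{an affine function of }m.$$

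Strict convexity excludes $\beta_0=\beta_1=0$. Substituting in (A.3) gives the $\mu$-average of the right side of (3.3), plus a function of $\mu$ alone. That function must be affine, so it can be absorbed in the $\phi_{du}$. This proves (3.3).

Finally, suppose that $k_0=k_1$, and write $\rho_u=\pi(1\mid u)$. Taking the mixed derivative of (3.3) in $\rho_0$ and $\rho_1$ gives

$$\frac{\beta_1}{\rho_0(1-\rho_0)}=\frac{\beta_0}{\rho_1(1-\rho_1)}$$

on an open set. This forces $\beta_0=\beta_1=0$, a contradiction. ∎

### A.6 Proof of Theorem 5

A $C^1$ map with surjective derivative is a projection in suitable local coordinates. If a Borel subset of its image has positive measure, then so does the preimage. We apply this fact to the map in Theorem 1(b).

**Part (a).** Let $N$ be the set of $(\theta,t)$ with $t\in B(\theta)$ and $\liminf_nP_\theta(t\in J_n)<1-\alpha$. Its preimage is null by hypothesis and Theorem 1(a). So $N$ is null, and Fubini's theorem gives the first claim. The second follows from Fatou's lemma, since

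$$E_\theta|J_n|\ge\int_{B(\theta)}P_\theta(t\in J_n)\,dt.$$

**Part (b).** It suffices to treat each open interval $J$ with rational endpoints. Let $\Xi_J=\{\xi\in\Xi:\tau(\xi)\in J\}$, which we may assume is nonempty. By martingale convergence, the posterior probability of $\Xi_J$ converges to its conditional probability given the infinite sample. This limit is positive almost surely on the event $\Xi_J$.

Given $\Xi_J$, the sample has law $\int P_\theta^\infty\,d\nu(\theta)$, where $\nu$ is the image of the conditional prior. By the fact above, $\nu$ dominates Lebesgue measure on $\{\theta:B(\theta)\cap J\ne\emptyset\}$. So the limit is positive $P_\theta$-almost surely for almost every such $\theta$. ∎

### A.7 Proof of Theorem 6

That overshoots forget the starting point is classical in renewal theory (see Siegmund, 1985). We give a coupling proof whose constants depend only on $M$.

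*Step 1: coupling.* Work under type 1, where the walk with steps $\eta_i$ has positive drift. Start two such walks at or below $-\delta/\sigma$, and put $j=\lceil\log2M\rceil$. The walks are coupled in rounds, and move together once they have met.

In each round, the lower walk first runs until it is at or above the other. Conditioning on its position before the last step shows that the excess $O$ satisfies $Ee^O\le M$. Hence $O\le j$ with probability at least $1/2$.

Both walks then take $j$ steps. The density of $\eta$ and any translate of it by at most one overlap in mass at least $1/M$. Each pair of steps can thus be coupled so that, with probability at least $1/M$, the gap closes or shrinks by one. The walks meet in a given round with conditional probability at least $\rho=M^{-j}/2$.

Let $\Delta$ be the increase, during a round, of the highest point visited by either walk. It is at most $O$ plus $2j$ absolute steps. Since $Ee^{|\eta|}\le M$, Hölder's inequality gives $Ee^{\Delta/(2j+1)}\le M$, conditionally on the past. By Jensen's inequality there is $\kappa_2>0$, depending only on $M$, with $Ee^{\kappa_2\Delta}\le1+\rho/2$. It follows that

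$$E[e^{\kappa_2\Delta};\ \text{no meeting in the round}]\le1-\rho/2.$$

Summing over rounds, the total increase $\Delta^*$ until the walks meet satisfies $Ee^{\kappa_2\Delta^*}\le3/\rho$. So they meet before either reaches zero, except with probability

$$\varepsilon=(3/\rho)\,e^{-\kappa_2\delta/\sigma}.$$

If they do, they have the same overshoot at zero.

*Step 2: the posteriors.* Let $S_i$ be the log odds after $i$ signals. Let $T$ be the first time at or above $\overline h$, ignoring the lower threshold. Write $E_1$ and $P_1$ for type 1, and put

$$f(x)=E_1[e^{\overline h-S_T}\mid S_0=x],\qquad\bar f=f(\overline h-\delta).$$

By Step 1, $|f(x)-\bar f|\le\varepsilon$ for all $x\le\overline h-\delta$.

Fix $z$, let $x=\operatorname{logit}\mu_z(1)$, and let $N$ be the actual stopping time. The strong Markov property gives

$$f(x)=E_1[e^{\overline h-S_N};D=1]+E_1[f(S_N);D=0].$$

Hence $E_1[e^{\overline h-S_N};D=1]$ is within $2\varepsilon$ of $\bar fP_1(D=1)$. A change of measure gives

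$$\Pr(U=0,D=1\mid z)=\mu_z(1)\,E_1[e^{-S_N};D=1].$$

Put $\omega=e^{-\overline h}\bar f$. Since $\mu_z(1)\le e^x\le e^{\overline h}$, we obtain

$$\big|\Pr(U=0,D=1\mid z)-\omega\Pr(U=1,D=1\mid z)\big|\le2\varepsilon.$$

The number $m_1=1/(1+\omega)$ does not depend on $z$, and $\Pr(U=1,D=1\mid z)$ is within $2\varepsilon$ of $m_1\Pr(D=1\mid z)$. The symmetric argument under type 0 yields a number $m_0$ with the same property for $D=0$.

*Step 3: the observed law.* Keep the law of $(Z,D)$, draw $U$ with probability $m_D$ of being one, and draw $Y$ from its original law given $(D,U)$. The result satisfies (2.1) and is within total variation distance $4\varepsilon$ of the true law. For $n$ observations the distance is at most $4n\varepsilon$. Take $\kappa_1=12/\rho$. ∎

### A.8 Proof of Theorem 7

**Part (a).** Fix prices at which the problems are regular. For almost all $b$, condition (3.1) implies that $m_0$ and $m_1$ do not depend on $z$.

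Now fix $z\ne z'$ and $p_z$, and suppose that $m_0\ne m_1$ at $z$. If the same means are chosen at $z'$, then

$$E_{\mu_{z'}}U=(1-q_1)m_0+q_1m_1$$

determines the share $q_1$ at $z'$. Since demand slopes downward, this can happen for at most one $p_{z'}$.

By Fubini's theorem, outside a null set (3.1) implies that all posterior means are equal. Then $E[U\mid D,Z]$ is constant. By Assumptions 1 and 4, so is $E[Y(d)\mid D,Z]$.

**Part (b).** Code the types as 0 and 1. Lemma 1 gives

$$\Pr(D=1\mid z,p)=\frac{\mu_z(1)-m_0(p)}{m_1(p)-m_0(p)},\qquad\text{so}\qquad t_d(p)=\frac{m_d(p)-EU}{\mu_1(1)-\mu_0(1)}.$$

Since $E[Y(d)\mid U]$ is affine in $U$, we have $y_d(p)=E[Y(d)]+\zeta_d\,t_d(p)$ for a constant $\zeta_d$ that does not depend on the price. Formula (4.1) follows once we know that $m_d(p)\ne m_d(p')$.

The gain from treatment is the difference between the tangent lines of $c$ at $m_1$ and $m_0$. Its slope $c'(m_1)-c'(m_0)$ does not depend on the price. If one posterior were the same at both prices, strict monotonicity of $c'$ would make the other the same too. The intercepts of the gain would then agree, which contradicts $p\ne p'$. ∎
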